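# The Best Noise for Simulation and Histogram Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

SHIDE, the density estimator of Tenkorang, Ohene-Obeng and Su, replaces each observation by $m$ noisy copies, bins them, and squares a cubic spline through the square roots of the bin heights. We determine how far the choice of noise can improve it. We consider densities on an interval that are bounded away from zero and lie in a second-order Sobolev ball, and we integrate the squared error outside a vanishing boundary layer. The bin width has order $n^{-1/5}$, and the independent noise may have any fixed bounded centered law, scaled by the bin width. For every $m$ we find the exact asymptotic minimax risk of this class of estimators. It is attained by a step density that is higher at its edges than at its center. The efficiency relative to the best of all estimators is $0.9406/(1+0.5418/m)$, with constants rounded. Thus SHIDE cannot reach Pinsker's bound, but it can beat the worst-case risk of the Epanechnikov estimator exactly when $m\ge11$. At a fixed density with nonzero curvature, the best noise is uniform for $m\ge2$. We also prove that the most efficient kernel among all finite convolutions of uniform densities has two factors, with widths in the ratio $2:1$.

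## 1 Introduction

Many estimators of a twice differentiable density have mean integrated squared error (MISE) of order $n^{-4/5}$, so comparisons between them rest on constants. For kernel density estimation (KDE) with a nonnegative kernel, the best constant is that of Epanechnikov (1969). For arbitrary estimators on a Sobolev ball, it is that of Pinsker (1980) and Efromovich and Pinsker (1982).

Interpolated histograms form another classical family. Spline versions were studied by Boneva, Kendall and Stefanov (1971) and by Lii and Rosenblatt (1975). Scott (1985) analyzed averaged shifted histograms, while Jones (1989) and Hall and Wand (1996) measured the effects of discretizing KDE. Minnotte (1996, 1998) improved constants and rates by matching bin masses instead of bin heights.

Tenkorang, Ohene-Obeng and Su (2025), hereafter TOS, join the two families in SHIDE (Simulation and Histogram Interpolation for Density Estimation). They perturb the data by sums of uniform variables before binning and interpolating. Their Theorem 4 gives SHIDE the constant of KDE multiplied by a factor greater than one, and they state that a fixed number $m$ of copies loses the rate.

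In this work we optimize over all bounded centered noise laws, in the regime TOS recommend, where the noise and the bins both have width of order $n^{-1/5}$. We first derive the risk expansion in that regime, which corrects theirs. The main result, Theorem 3, is a lower bound on the worst-case risk for every such noise, with a matching construction for every $m$. It concerns the interior risk at densities bounded away from zero. Separately, Theorem 1 finds the best KDE kernel that can be built from uniform variables of arbitrary widths. To our knowledge, neither extremal problem has been solved before.

Section 2 treats KDE, and Section 3 describes SHIDE and the extremal noise laws. Section 4 analyzes the risk, and Section 5 selects the noise. Section 6 tabulates the constants, and Section 7 discusses their scope. The proofs are in the Supplement.

## 2 KDE and Convolutions of Uniforms

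Let $X_1,\dots,X_n$ be IID with density $f$. Fix $\Psi>0$ and $\delta\in(0,1)$, and write $\|\cdot\|$ for the $L^2$ norm.

**Assumption 1.** The density belongs to the class $\mathcal F$ of densities on $[0,1]$ with $f\ge\delta$, $f'$ absolutely continuous, and $\|f''\|^2\le\Psi$.

To separate efficiency from boundary correction, we use
$$\mathrm{MISE}=\mathbb E\int_{J_n}(\hat f-f)^2,\qquad J_n=[n^{-1/10},\,1-n^{-1/10}].$$
An estimator has *worst-case constant* $C$ if
$$\sup_{f\in\mathcal F}\mathrm{MISE}\sim\tfrac54\,\Psi^{1/5}(C/n)^{4/5}.$$
Its *constant at $f$* is defined in the same way, without the supremum and with $\|f''\|^2$ in place of $\Psi$. The sample size needed for a given accuracy is proportional to $C$. The normalization comes from
$$\min_{h>0}\Big\{\beta^2h^4\Psi+\frac{V}{nh}\Big\}=\frac54\,\Psi^{1/5}\Big(\frac{\sqrt{2\beta}\,V}{n}\Big)^{4/5}.\tag{1}$$

### 2.1 Two Benchmarks

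For a kernel $K$, let $\sigma_K^2=\int x^2K$ and $R(K)=\int K^2$. The next facts are classical. We include a proof because our class and loss differ slightly from the usual ones.

**Proposition 1.**

(i) Let $K$ be a bounded probability density with mean zero and faster than polynomial decay. With the best bandwidth of order $n^{-1/5}$, KDE has constant $\sigma_KR(K)$, both in the worst case and at each $f\in\mathcal F$ with $\|f''\|>0$. The smallest value is Epanechnikov's, $C_E=3/(5\sqrt5)\approx0.26833$.

(ii) The minimax risk over all estimators has constant $C_P=8\sqrt2/(15\pi)\approx0.24008$.

For a worst-case constant $C$, we call $C_P/C$ the *efficiency*. The Epanechnikov estimator has efficiency $0.8947$.

### 2.2 The Best Convolution of Uniforms

Let $U,U_1,U_2,\dots$ be IID uniform on $[-1/2,1/2]$. The kernels of TOS are the rescaled densities of $U_1+\dots+U_k$. Unequal weights do better.

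**Theorem 1.** Let $K$ be the density of $\sum_{i=1}^k\lambda_iU_i$, where $k\ge1$ and $\lambda_1\ge\dots\ge\lambda_k>0$. Then
$$\sigma_KR(K)\ge\frac{5\sqrt{15}}{72}\approx0.26896,$$
with equality if and only if $k=2$ and $\lambda_1=2\lambda_2$.

Equivalently, among the one-dimensional marginals of a cube of any dimension at least two, the direction $(2,1,0,\dots,0)/\sqrt5$ maximizes the Rényi entropy of order two. For Shannon entropy, by contrast, Eskenazis, Nayar and Tkocz (2018) asked whether equal weights are optimal, and Ky (2026) gives a proof that they are.

## 3 SHIDE

### 3.1 Simulation and Interpolation

Let $\theta$ be the bin width. The pseudo-data are $X_i+\theta Z_{ij}$ for $i\le n$ and $j\le m_n$.

**Assumption 2.** The $Z_{ij}$ are IID copies of a bounded variable $Z$ with mean zero. They are independent of the data, and their law does not depend on $n$. The tuning is deterministic, with $n^{1/5}\theta$ converging to a limit in $(0,\infty)$ and $m_n\to m\in\{1,2,\dots,\infty\}$.

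This includes the noise of TOS whenever its support is proportional to $\theta$. Let $p_r$ be the height of the density histogram of the pseudo-data on $[(r-\frac12)\theta,(r+\frac12)\theta)$. Let $S$ be the natural cubic spline through the points $(r\theta,\sqrt{p_r})$, over a block of consecutive bins covering $[0,1]$. The estimator is $\tilde f=S^2$.

The analysis uses the cardinal cubic spline $L$, which equals $1$ at $0$ and vanishes at the other integers. It decays like $(2-\sqrt3)^{|x|}$, interpolation by its shifts reproduces cubics, and its Fourier transform is $\hat L(\omega)=\omega^{-4}/\sum_j(\omega+2\pi j)^{-4}$ (Schoenberg, 1973). Its autocorrelations $a_j=\int L(x)L(x+j)\,dx$ are computed in Section A.1:
$$70\,a_j=56\cdot\mathbf 1_{j=0}+\tfrac12\,\mathbf 1_{|j|=1}+(\sqrt3-2)^{|j|}\,(3\sqrt3-30|j|).\tag{2}$$
Thus $a_0\approx0.874231$, $a_1\approx0.102088$, $a_2\approx-0.056211$, and $a_2\le a_j\le a_0$ for all $j$. Put
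$$c=a_0-a_1\approx0.772143,\qquad \kappa=\frac{a_1-a_2}{c}\approx0.205012,\qquad b=\frac{3-\kappa}{1+\kappa}\approx2.319468.$$

### 3.2 A Family of Noise Laws

For $0<w\le1$, let $Z_w$ be uniform on $[-w/2,w/2]$. For $w=1+by$ with $0\le y\le1$, let $Z_w$ have density
$$\frac1w\quad\text{on }|z|<\frac{1-y}2,\qquad\qquad\frac{1+b}{2w}\quad\text{on }\frac{1-y}2\le|z|\le\frac{1+y}2 .$$
As $w$ increases from $0$ to $1+b$, the variance increases from $0$ to $1/3$. Let $Z_*$ be the member with
$$\operatorname{Var}Z_*=\frac2{\pi^2}-\frac1{12}.$$
Its parameters are $y\approx0.108214$ and $w\approx1.250998$. Its density is about $0.799$ for $|z|<0.446$ and $1.327$ for $0.446\le|z|\le0.554$.

## 4 Theoretical Analysis

For a noise $Z$, let $P_j(x)=\mathbb P(j-\frac12\le x+Z<j+\frac12)$, and define
$$t^2=12\operatorname{Var}Z,\qquad\sigma^2=\frac{1+t^2}{12},$$
$$V=\int_{-1/2}^{1/2}\sum_{i,j}a_{i-j}P_i(x)P_j(x)\,dx,\qquad V_m=\frac{a_0}m+\Big(1-\frac1m\Big)V.$$
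Without the square root, and with unit bins, the mean of the estimator is given by the operator
$$Tg(x)=\sum_r\mathbb E\,g(r-Z-U)\,L(x-r).$$

### 4.1 Asymptotic Properties

**Theorem 2.** Let Assumptions 1 and 2 hold.

(i) For each $f\in\mathcal F$,
$$\mathrm{MISE}(\tilde f)=\tfrac14\sigma^4\theta^4\|f''\|^2+\frac{V_m}{n\theta}+o(n^{-4/5}).$$

(ii) With $\beta=\max(\sigma^2/2,\pi^{-2})$,
$$\sup_{f\in\mathcal F}\mathrm{MISE}(\tilde f)\ge\beta^2\theta^4\Psi+\frac{V_m}{n\theta}+o(n^{-4/5}).$$
Equality holds if $\|Tg-g\|\le\beta\|g''\|$ for all $g$ in the Sobolev space $H^2(\mathbb R)$.

Part (i) differs from Theorems 2–4 of TOS. Simulation adds $(a_0-V)/(nm\theta)$ to the risk, whereas their term has an extra division by the noise bandwidth. Hence even $m=1$ attains the rate $n^{-4/5}$. Binning and interpolation also affect both leading terms.

The quantity $\pi^{-2}$ in part (ii) comes from a wave with a period of two bins. For every noise law, one phase of this wave leaves the expected histogram unchanged.

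### 4.2 The Least Variance and the Worst Bias

We first minimize the variance factor $V$ for a given amount of noise.

**Proposition 2.**

(i) For $0<w\le1+b$, the law of $Z_w$ is the unique minimizer of $V+(2c/w)\sigma^2$ among bounded centered noise laws. For $w\le1$ it has $t=w$ and $V=a_0-cw/3$. For $w=1+by$ it has
$$t^2=\frac{1+3by+3y^2+by^3}{w},\qquad V=a_0-\frac c4-\frac{c\,\{t^2+3y(y+b)\}}{12w}.\tag{3}$$
Along the family, $t$ increases strictly from $0$ to $2$ and $V$ decreases strictly.

(ii) Along the family, $\sigma V$ increases strictly for $1\le w\le1+b$.

(iii) Every bounded centered noise with $t\ge2$ has $\sigma V>0.2555$.

For $Z_*$ we have $\sigma_*=\sqrt2/\pi$, $t_*\approx1.19654$ and $V_*\approx0.567018$. This is the point at which the two terms defining $\beta$ coincide. The next inequality shows that adding this much noise costs nothing in worst-case bias.

**Proposition 3.** If $Z=Z_*$, or if $Z$ is centered and uniform with the same variance, then
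$$\|Tg-g\|\le\pi^{-2}\|g''\|\qquad\text{for all }g\in H^2(\mathbb R).$$

The constant $\pi^{-2}$ is familiar from the theory of $n$-widths, in which spline spaces are optimal (Melkman and Micchelli, 1978). Our proof starts from the standard splitting into aliased frequencies (see Blu and Unser, 1999). The difficulty is that the inequality is tight both at frequency $0$ and at frequency $\pi$.

## 5 Noise Selection

### 5.1 The Minimax Selector

Define
$$C_m=\frac{\sqrt2}{\pi}\Big(V_*+\frac{a_0-V_*}m\Big)\approx0.25525+\frac{0.13829}m .$$

**Theorem 3.** For every noise law and tuning satisfying Assumption 2,
$$\liminf_{n\to\infty}\,n^{4/5}\sup_{f\in\mathcal F}\mathrm{MISE}(\tilde f)\ge\tfrac54\,\Psi^{1/5}C_m^{4/5}.$$
The bound is attained, as a limit, by $Z=Z_*$ and $\theta=\{\pi^4V_m/(4\Psi n)\}^{1/5}$. If $m\ge2$, no other noise law attains it.

The same noise is therefore optimal for every $m$. Since $C_\infty>C_P$, no choice of noise makes SHIDE fully efficient. Since $C_{11}<C_E<C_{10}$, eleven copies are necessary and sufficient to beat the Epanechnikov estimator in the worst case. The simulations of TOS use ten.

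### 5.2 The Selector for a Fixed Density

**Theorem 4.** Fix $m$ and $f\in\mathcal F$ with $\|f''\|>0$, and put
$$g_m=\Big(1-\frac1m\Big)\frac{c}{3a_0},\qquad t_m=\frac{2g_m}{1+\sqrt{1-8g_m^2}}.$$
Under Assumption 2, the smallest constant of SHIDE at $f$ is
$$a_0(1-g_mt_m)\sqrt{(1+t_m^2)/12}.$$
It is attained only by uniform noise on $[-t_m/2,t_m/2]$, which for $m=1$ means no noise.

This constant is below $C_E$ for every $m$, and for $m=\infty$ it is even below $C_P$. There is no contradiction, because the expansion at a fixed density is not uniform over $\mathcal F$. Tsybakov (2009, Section 1.2.4) explains why such comparisons can mislead, and for that reason we regard Theorem 3 as the main result.

## 6 Numerical Results

The table evaluates the formulas of Theorems 3 and 4. It involves no simulation.

| Estimator | $t_m$ | Best constant at fixed $f$ | Best worst-case constant | Efficiency |
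|---|---|---|---|---|
| SHIDE, $m=1$ | 0 | 0.2524 | 0.3935 | 0.610 |
| SHIDE, $m=2$ | 0.154 | 0.2496 | 0.3244 | 0.740 |
| SHIDE, $m=10$ | 0.319 | 0.2425 | 0.2691 | 0.892 |
| SHIDE, $m=11$ | 0.324 | 0.2423 | 0.2678 | 0.896 |
| SHIDE, $m=\infty$ | 0.379 | 0.2398 | 0.2552 | 0.941 |
| Epanechnikov KDE | – | 0.2683 | 0.2683 | 0.895 |

Little is lost by replacing $Z_*$ with a single uniform variable about $1.2$ bins wide. For $t=t_*$, that noise has $V=a_0-ct/3+c(1-\kappa)(t-1)^3/(3t^2)\approx0.56735$. By Proposition 3, its efficiency for $m=\infty$ is $0.9400$, against the optimal $0.9406$.

## 7 Discussion

Simulation has a measurable benefit in SHIDE. With a single copy the efficiency is at most $0.610$, and with many copies it reaches $0.941$. This closes a little under half of the gap between nonnegative kernels and Pinsker's bound. Under Assumption 2, no choice of noise closes more.

Our results do not cover boundary behavior, the support transformations of TOS, densities with zeros, or data-driven tuning. They also leave open whether equality holds in Theorem 2(ii) for every symmetric noise. Dependent copies and tensor-product splines lead to further extremal problems of the same kind.

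# Supplementary Material

## A Proofs

### A.1 Preliminaries

For $0<u<1$, put $u_j=u+2j$, $s=\sin^2(\pi u/2)$, $q=4s/\pi^2$ and $S_k=\sum_{j\in\mathbb Z}u_j^{-k}$. The classical identity $S_2=1/q$ and its derivatives give $S_{2k}=e_{2k}/q^k$, where
$$e_4=1-\tfrac23s,\qquad e_6=1-s+\tfrac2{15}s^2,\qquad e_8=1-\tfrac43s+\tfrac25s^2-\tfrac4{315}s^3.$$
By Poisson summation, at $\omega=\pi u$,
$$A(\omega):=\sum_ja_je^{ij\omega}=\frac{S_8}{S_4^2}=\frac{e_8}{e_4^2}=\frac1{70}\Big\{56+\cos\omega+\frac{69}{2+\cos\omega}-\frac{90}{(2+\cos\omega)^2}\Big\}>0 .$$
The Fourier coefficients of $(2+\cos\omega)^{-1}$ are $(\sqrt3-2)^{|j|}/\sqrt3$. Those of its square are $(\sqrt3-2)^{|j|}(2/\sqrt3+|j|)/3$. This proves (2).

The functions in $\mathcal F$ and their first derivatives are uniformly bounded, and the derivatives are uniformly Hölder of order $1/2$. Continuing $f$ linearly and multiplying by a smooth cutoff at scale $n$ gives an extension $g\in H^2(\mathbb R)$ with
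$$\|g''\|^2\le\Psi+O(1/n),\qquad\sup|g|=O(n).\tag{4}$$
The set $J_n$ lies at least a constant times $n^{1/10}$ bandwidths from the endpoints. For the rapidly decaying linear smoothers used below, replacing $f$ by $g$ therefore changes the bias on $J_n$ by less than any power of $1/n$.

### A.2 Proof of Proposition 1

For a bounded, rapidly decaying kernel, the integrated variance is $\{R(K)+o(1)\}/(nh)$, uniformly over $\mathcal F$. If $|1-\hat K(\omega)|\le\beta\omega^2$, then (4) and Plancherel's identity bound the integrated squared bias by $\beta^2h^4\{\Psi+o(1)\}$.

For $K\ge0$ we may take $\beta=\sigma_K^2/2$. At a fixed $f$, the bias divided by $h^2$ converges in $L^2$ to $\sigma_K^2f''/2$. The class $\mathcal F$ contains a density $1+\lambda\cos(2\pi kx)$ with $\|f''\|^2=\Psi$, so (1) gives (i).

For the upper bound in (ii), take for $\hat K$ smooth, even, compactly supported functions between $(1-\omega^2)_+$ and $1$ that decrease to the former. Then $\beta=1$ and $R(K)\to8/(15\pi)$.

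For the lower bound we use the van Trees inequality (Gill and Levit, 1995). Let $\phi_j$ run through the nonconstant orthonormal sines and cosines on $[0,1]$ with frequencies $\omega_j\in2\pi\mathbb N$ below $\Omega=(15\pi n\Psi/2)^{1/5}$. Put
$$f=1+\sum_js_j\zeta_j\phi_j,\qquad s_j^2=\frac{\Omega^2/\omega_j^2-1}n .$$
Here the $\zeta_j$ are IID and centered, with a smooth compactly supported density, variance $1-\eta$ and Fisher information $1+O(\eta)$.

Since $\sum s_j\to0$, we have $f\to1$ uniformly. The sample's information matrix for the coefficients is therefore at most $n\{1+o(1)\}$ times the identity. Since $\sum\omega_j^4s_j^2\to\Psi$, Hoeffding's inequality shows that $f\in\mathcal F$ except with probability exponentially small in $\Omega$. That event is negligible, because estimators may be clipped to a bounded range.

The van Trees inequality bounds the Bayes risk at each $x$ from below by
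$$\{1-O(\eta)-o(1)\}\sum_j\frac{\phi_j(x)^2}{n+s_j^{-2}}=\{1-O(\eta)-o(1)\}\frac{2\Omega}{3\pi n}.$$
The last fraction equals $\frac54\Psi^{1/5}(C_P/n)^{4/5}$. Integrate over $J_n$ and let $\eta\to0$. ∎

### A.3 Proof of Theorem 1

Scale so that $\lambda_1=1$. Put $Y=\sum_{i\ge2}\lambda_iU_i$ and $t^2=12\operatorname{Var}Y$, so that $\sigma_K^2=(1+t^2)/12$.

*Case $t^2\le7/5$.* Let $Y'$ be an independent copy of $Y$, and let $Q$ be its quantile function. By Cauchy–Schwarz, as in Plackett (1947),
$$\mathbb E|Y-Y'|=2\int_0^1(2v-1)Q(v)\,dv\le t/3 .$$
For $t>0$, equality holds only when $Y$ is uniform. Hence
$$R(K)=\mathbb E(1-|Y-Y'|)_+\ge1-t/3.$$
The function $(1-t/3)\sqrt{1+t^2}$ has a local minimum at $1/2$, a local maximum at $1$, and no other critical point. Its value at $1/2$ is $5\sqrt5/12<0.932$, and its value at $\sqrt{7/5}$ exceeds $0.938$. This proves the bound.

Equality holds exactly when $Y$ is uniform of width $1/2$. That forces $k=2$, since a sum of two or more uniforms has a continuous density.

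*Case $t^2>7/5$.* Now $h=\sqrt5\,\sigma_K>1$. Let $E(x)=\frac3{4h}(1-x^2/h^2)_+$. Then $\int KE\ge3/(5h)=R(E)$, and so
$$R(K)\ge\frac3{5h}+\|K-E\|^2.$$
On $[-2\pi,2\pi]$ we have $\hat K\ge0$, because every $\lambda_i\le1$. On the other hand,
$$\hat E(x/h)=\frac{3(\sin x-x\cos x)}{x^3}\le-0.07\qquad(5\pi/3\le x\le2\pi).$$
Indeed, $3(x\cos x-\sin x)-0.07x^3$ is concave on that interval and positive at both ends. Plancherel's identity gives $\|K-E\|^2\ge0.07^2/(3h)$. Thus $\sigma_KR(K)>0.6016/\sqrt5>0.2690$. ∎

### A.4 Proof of Theorem 2

Write $L_r=L(x/\theta-r)$. The first three steps are uniform over $f\in\mathcal F$.

*End conditions.* The spline $S-\sum_rL_r\sqrt{p_r}$ vanishes at all knots of $S$. Its second derivatives at those knots therefore satisfy $M_{r-1}+4M_r+M_{r+1}=0$. At the two end knots they are $O(\theta^{-5/2})$, because $p_r\le1/\theta$. They decay geometrically toward the interior, so the difference is negligible on $J_n$. We may thus take $S=\sum_rL_r\sqrt{p_r}$.

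*Removing the square root.* Let $\bar f=\sum_rL_rp_r$. For $x\in J_n$, define $\eta_r$ by
$$\sqrt{p_r}=\sqrt{f(x)}+(\sqrt f)'(x)\,(r\theta-x)+\eta_r.$$
Each $p_r$ is an average of $n$ IID variables in $[0,1/\theta]$ with bounded mean. Hence $p_r-\mathbb Ep_r$ is $O((n\theta)^{-1/2})=O(\theta^2)$ in $L^4(\mathbb P)$.

If $r\theta\in[0,1]$ is more than a fixed number of bins from the endpoints, then
$$\mathbb Ep_r=\mathbb Ef(\theta(r-Z-U))=f(r\theta)+O(\theta^{3/2}).$$
Since $f\ge\delta$, we obtain
$$\|\eta_r\|_{L^4(\mathbb P)}=O\big(\theta^{3/2}(1+|r-x/\theta|)^3\big).$$
For the remaining $r$ this bound holds trivially, because $|r-x/\theta|$ is then at least of order $\theta^{-1/2}$.

Spline interpolation reproduces quadratics, so
$$\bar f-S^2=2(\sqrt f)'(x)\sum_rL_r(r\theta-x)\eta_r+\sum_rL_r\eta_r^2-\Big(\sum_rL_r\eta_r\Big)^2.$$
This is $O(\theta^{5/2})$ in $L^2(\mathbb P)$. The root MISE of $\bar f$ is $O(\theta^2)$ by the next two steps, so it suffices to prove the theorem for $\bar f$.

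*Variance.* We have $\bar f=n^{-1}\sum_i\xi_i$, where $\xi_i(x)=(m_n\theta)^{-1}\sum_jL(x/\theta-R_{ij})$ and $R_{ij}$ is the bin index of the $j$th copy of $X_i$. Consequently,
$$\theta\,\mathbb E\|\xi_1\|^2=\frac{a_0}{m_n}+\Big(1-\frac1{m_n}\Big)\mathbb E\,a_{R_{11}-R_{12}}\longrightarrow V_m,$$
because $X_1/\theta$ modulo $1$ converges in total variation to the uniform law. The region outside $J_n$ contributes $O(n^{-1/10})$ to the left side, and $\mathbb E\xi_1$ is bounded. The integrated variance is therefore $\{V_m+o(1)\}/(n\theta)$.

*Bias.* The mean of $\bar f$ is $T_\theta f$, where $T_\theta$ is $T$ rescaled to bin width $\theta$. Since $T$ reproduces affine functions, Taylor's formula bounds $|Tg-g|$ by a constant times $e^{-|\cdot|}*|g''|$. Thus $\theta^{-2}\|T_\theta g-g\|$ is at most a constant times $\|g''\|$.

For smooth compactly supported $g$, reproduction of cubics gives
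$$\theta^{-2}(T_\theta g-g)\to\sigma^2g''/2\quad\text{in }L^2.$$
By density, this holds for all $g\in H^2(\mathbb R)$. Applying it to a fixed extension of $f$ proves (i). Taking $\|f''\|^2=\Psi$ then proves the lower bound in (ii) with $\sigma^2/2$ in place of $\beta$.

Next choose a phase $\vartheta$ with $\mathbb E\cos(\vartheta-\pi(Z+U))=0$. For $\lambda^2<2\Psi/\pi^4$, consider
$$f_n(x)=c_n+\lambda\theta^2\cos(\pi x/\theta+\vartheta),$$
where $c_n$ makes the integral one. This density lies in $\mathcal F$ for large $n$, and $\mathbb Ep_r=c_n$ in the interior. Its integrated squared bias is $\lambda^2\theta^4/2+o(\theta^4)$. Letting $\lambda^2\uparrow2\Psi/\pi^4$ gives the lower bound with $\pi^{-2}$.

The statement about equality follows from (4). ∎

### A.5 Proof of Proposition 2

(i) Let $W$ be the density of $Z+U$. Then $P_j(x)=W(j-x)$ almost everywhere, so
$$V+\frac{2c}w\sigma^2=\int_{-1/2}^{1/2}\Big\{\sum_{i,j}a_{i-j}P_iP_j+\frac{2c}w\sum_j(j-x)^2P_j\Big\}dx.$$
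We minimize the integrand over probability vectors $P$, separately for each $x$. Zhang (2026) uses the same constraint, that the shifts of $W$ sum to one, to maximize Shannon entropy.

The integrand is strictly convex in $P$ because $A>0$. A vector is therefore the unique minimizer if
$$\gamma_j=\frac1c\sum_ia_{j-i}P_i+\frac{(j-x)^2}w$$
is constant on its support and no smaller elsewhere. We check this for $Z_w$, taking $0\le x\le1/2$ by symmetry. The support lies in $\{-1,0,1\}$, and
$$\gamma_{\pm1}-\gamma_0=P_{\pm1}-P_0-\kappa P_{\mp1}+\frac{1\mp2x}w.\tag{5}$$

Suppose first that $w>1$ and $x\le y/2$. Since $1+b=4/(1+\kappa)$,
$$P_{\pm1}=\frac{y\pm2x}{(1+\kappa)w},$$
and both expressions in (5) vanish.

Otherwise $P_{-1}=0$ and $P_1=\{\frac12+(x-\frac12)/w\}_+$. Then $\gamma_1\ge\gamma_0$, with equality if $P_1>0$. Also
$$\gamma_{-1}-\gamma_0=-1+(1-\kappa)P_1+(1+2x)/w\ge0 .$$
This is clear for $w\le1$. For $w>1$, the expression increases in $x$ and vanishes at $x=y/2$.

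In all cases, $P_0-P_1$ and $(1+\kappa)P_{-1}$ are at most $(1-2x)/w$. Since $a_0-a_3\le a_0-a_2=c(1+\kappa)$,
$$\gamma_2-\gamma_{-1}=\frac{3(1-2x)}w-\kappa(P_0-P_1)-\frac{a_0-a_3}cP_{-1}\ge0.$$
For $j\le-2$ or $j\ge3$, we have $\gamma_j-\gamma_0\ge4/w-(1+\kappa)\ge0$. This proves optimality. Uniqueness follows because the functions $P_j$ determine the law of $Z$.

The formulas for $t$ follow by integration. In (3),
$$w^2\frac{d(t^2)}{dy}=2b+6y+6by^2+2b^2y^3>0,$$
and $t=2$ at $y=1$. Optimality within the family gives $dV=-c\,d(t^2)/(6w)$. Integrating from $V=a_0$ at $w=0$ gives the formulas for $V$.

(ii) We have $d(\sigma V)/d\sigma=V-c(1+t^2)/(3w)$. By (3) and $12a_0/c>13.5$,
$$\frac{12w^2}c\,\frac{d(\sigma V)}{d\sigma}>1.5-by+(7.5b^2-18)y^2-8by^3\ge1.5-2.4y+3y^2>0.$$

(iii) Put $h=\max(\sqrt5\,\sigma,3/2)$ and $g(x)=(1-x^2/h^2)_+$. Then $\int Wg\ge1-\sigma^2/h^2$ and $\|g\|^2=16h/15$. Since $V=(2\pi)^{-1}\int A|\hat W|^2$, Cauchy–Schwarz gives
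$$\sigma V\ge\frac{15}{16}\,\frac{(\sigma/h)(1-\sigma^2/h^2)^2}{\langle1/A\rangle},\tag{6}$$
where $\langle\cdot\rangle$ is the average with weight $|\hat g|^2$.

With $s=\sin^2(\omega/2)$, Section A.1 gives
$$\frac1A-1=\frac{s^2(14+4s)}{315-420s+126s^2-4s^3}\le s^3+\frac{s^2}{17}.$$
After clearing denominators, this inequality reads $(1-s)(77+4944s-2070s^2+68s^3)\ge0$, which holds on $[0,1]$.

Let $z=1/h\le2/3$. For $j\le3$ we have $\langle\cos j\omega\rangle=\rho(jz)$, where
$$\rho(x)=1-\tfrac54x^2+\tfrac58x^3-\tfrac1{32}x^5\qquad(0\le x\le2)$$
is the normalized autocorrelation of $(1-x^2)_+$. Hence
$$\langle s^2\rangle=\tfrac5{16}z^3-\tfrac7{64}z^5,\qquad\langle s^3\rangle=\tfrac{15}{128}z^3+\tfrac{33}{512}z^5.$$
The resulting bound increases in $z$, and at $z=2/3$ it gives $\langle1/A\rangle<1.048$.

Finally, $t\ge2$ implies $5/27\le\sigma^2/h^2\le1/5$. On this range the numerator in (6) increases in $\sigma/h$. Thus $\sigma V>0.2678/1.048>0.2555$. ∎

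### A.6 Proof of Proposition 3

Use the notation of Section A.1, and put $\varphi(\omega)=\mathbb E\cos\omega Z$ and $F(u)=u\varphi(\pi u)$.

*Step 1: properties of the noise.* We need three facts.

(a) $|F|\le1.2$ on $\mathbb R$, $F\ge0$ on $[0,3/2]$, and $F\ge-0.4$ on $[3/2,2]$.

(b) $0\le F(1-x)-F(1+x)\le x$ for $0\le x\le1$.

(c) With $\alpha=1-\pi^2/12$ and $0<u<1$, the ratio $r=F(u)/\sqrt q=\varphi(\pi u)/\operatorname{sinc}(\pi u/2)$ satisfies
$$0.78<1-\alpha u^2-0.042u^4\le r\le1.$$

For $Z_*$,
$$F(u)=\frac2{\pi w}\Big\{\sin\frac{\pi u}2\cos\frac{\pi yu}2+b\cos\frac{\pi u}2\sin\frac{\pi yu}2\Big\}.$$
Fact (a) follows from $2b/(\pi w)<1.19$, $b\tan(3\pi y/4)<1$ and $\sin\pi y<0.334$. The difference in (b) equals
$$\frac4{\pi w}\sin\frac{\pi y}2\Big\{\cos\frac{\pi x}2\sin\frac{\pi yx}2+b\sin\frac{\pi x}2\cos\frac{\pi yx}2\Big\},$$
which lies between $0$ and $\pi y(y+b)x/w\le0.7x$. For uniform noise, $F(u)=2\sin(\pi t_*u/2)/(\pi t_*)$, and (a) and (b) follow in the same way.

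For (c), the pair $(\pi^4\mathbb EZ^4/24,\ \pi^6\mathbb EZ^6/720)$ is approximately $(0.0974,0.00741)$ for $Z_*$ and $(0.1040,0.00875)$ for uniform noise. In both cases, Taylor's bounds for the cosine give
$$0.097u^4-0.0075u^6\le\varphi(\pi u)-1+(1-\pi^2/24)u^2\le0.105u^4.$$
Also $0\le\operatorname{sinc}(\pi u/2)-1+\pi^2u^2/24\le0.051u^4$. These bounds imply $r\le1$, and
$$\varphi(\pi u)-(1-\alpha u^2-0.042u^4)\operatorname{sinc}(\pi u/2)\ge u^4(0.0149-0.0158u^2+0.0021u^4)\ge0.$$

*Step 2: reduction to a scalar inequality.* By Poisson summation, $T$ acts on the vector $(\hat g(\pi u_j))_j$ as the matrix $\ell v^{\mathsf T}$, where
$$\ell_j=\hat L(\pi u_j)=\frac{q^2}{e_4u_j^4},\qquad v_j=\hat W(\pi u_j)=\frac{\sqrt q\,F_j}{u_j^2},\qquad F_j=(-1)^jF(u_j).$$
In particular, $F_0=r\sqrt q$ and $F_{-1}=F(2-u)$. By Plancherel's identity, symmetry and passage to the adjoint, it suffices to prove
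$$\mathcal N(h):=\sum_jh_j^2-\sum_ju_j^{-4}\big(h_j-v_j\,\ell^{\mathsf T}h\big)^2\ge0$$
for $0<u<1$ and real square-summable $h$. By homogeneity and continuity, we may assume $\ell^{\mathsf T}h=1$.

Put $G_j=1/(1-u_j^4)$, which is positive only for $j=0$, and
$$X=\sum_jG_jv_j^2,\qquad Y=1-\sum_jG_j\ell_jv_j,\qquad Q=\sum_jG_ju_j^4\ell_j^2.$$
With $k_j=h_j-G_jv_j$, completing squares gives
$$\mathcal N(h)=X+\sum_j(1-u_j^{-4})k_j^2,\qquad\ell^{\mathsf T}k=Y.$$
Step 3 shows that $Q>0$. Cauchy–Schwarz, applied to $\ell_0k_0=Y-\sum_{j\ne0}\ell_jk_j$, then yields
$$\ell_0^2k_0^2\le\Big\{Q+\sum_{j\ne0}\frac{\ell_j^2}{1-u_j^{-4}}\Big\}\Big\{\frac{Y^2}Q+\sum_{j\ne0}(1-u_j^{-4})k_j^2\Big\}.$$
The first factor equals $\ell_0^2/(u^{-4}-1)$. Hence $\mathcal N(h)\ge X-Y^2/Q$, and it remains to show that $0\le Y\le\sqrt{XQ}$.

*Step 3: evaluation of the sums.* The series $\sum_j(1-u_j^2)^{-1}$ telescopes to zero. Therefore
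$$G:=\sum_jG_j=\tfrac12\sum_j(1+u_j^2)^{-1}>0,\qquad\sum_ju_j^2G_j=-G.$$
Put $D=e_4+Gq^2\ge1/3$ and $N=e_6+q^2>0$. Partial fractions give
$$\sum_ju_j^{-4}G_j=S_4+G=\frac D{q^2},\qquad\sum_ju_j^{-6}G_j=S_6+S_2-G=\frac{N-Gq^3}{q^3}.$$
It follows that
$$Q=\frac{Dq^2}{e_4^2},\qquad X=r^2D-q\Delta_1,\qquad e_4Y=e_4-r(N-Gq^3)+q^{5/2}\Delta_2,\tag{7}$$
where
$$\Delta_1=\sum_{j\ne0}\frac{F_j^2-F_0^2}{u_j^4(u_j^4-1)},\qquad\Delta_2=\sum_{j\ne0}\frac{F_j-F_0}{u_j^6(u_j^4-1)}.$$

By (a) and (b), the term $j=-1$ of $\Delta_1$ can be positive only if $2-u>3/2$ and $-0.4\le F_{-1}<0$. It is then below $0.0078$. The term $j=-1$ of $\Delta_2$ lies in $[-1/4,0]$, by (b) and $(2-u)^4-1\ge4(1-u)$.

The remaining $|u_j|$, in increasing order, are at least $2,3,4,\dots$. By (a), they contribute at most $0.0063$ to $\Delta_1$, and at most $0.003$ in absolute value to $\Delta_2$. Thus
$$\Delta_1\le0.015,\qquad-0.253\le\Delta_2\le0.003,\qquad q^{5/2}\le0.105s^2.$$

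*Step 4: conclusion.* Since $0<r\le1$, (7) gives
$$e_4Y\ge e_4-N-0.027s^2\ge s/3-0.325s^2\ge0.$$
Since $r>0.78$, we have $X\ge r^2D-0.015q>0$, and
$$e_4\sqrt{XQ}=q\sqrt{XD}\ge q\,(rD-0.015q/r)\ge rq(e_4+Gq^2)-0.0032s^2.$$
When we subtract $e_4Y$, the terms in $G$ cancel:
$$e_4\big(\sqrt{XQ}-Y\big)\ge rM-e_4-0.0036s^2.\tag{8}$$
Here
$$M=N+qe_4=1-s+q+d_0s^2,\qquad d_0=\frac2{15}+\frac{16}{\pi^4}-\frac8{3\pi^2}\approx0.027399 .$$

Euler's products for the sine and cosine show that
$$\frac{\tan(\pi u/2)}{\pi u/2}\ge\frac{1-u^2/4}{1-u^2}\ge\frac1{\sqrt{1-u^2}}.$$
Squaring gives $u^2(1-s)\le q(1-u^2)$, and so $u^2M\le q+d_0s^2$. Because $u^2\le s$, we also have $u^4M\le0.433s^2$. Finally, $M-e_4=\alpha q+d_0s^2$, so (c) gives
$$rM-e_4\ge\{(1-\alpha)d_0-0.042\cdot0.433\}\,s^2\ge0.0043s^2.$$
The right side of (8) is therefore positive. ∎

### A.7 Proof of Theorem 3

Let $\bar\sigma=\max(\sigma,\sigma_*)=\sqrt{2\beta}$. By Theorem 2(ii) and (1), the asserted lower bound holds with
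$$\bar\sigma V_m=\frac{\bar\sigma a_0}m+\Big(1-\frac1m\Big)\bar\sigma V$$
in place of $C_m$. We claim that $\bar\sigma V\ge\sigma_*V_*$, with equality only for $Z_*$.

If $t=0$, then $V=a_0>V_*$. If $0<t\le2$, Proposition 2(i) shows that $V$ is at least its value for the $Z_w$ of the same variance, with equality only for that law. Along the family, $\bar\sigma V$ decreases strictly up to $Z_*$ by part (i), and increases strictly afterward by part (ii). If $t\ge2$, part (iii) gives $\sigma V>0.2555>\sigma_*V_*$.

This proves the claim, and with it the lower bound and the uniqueness for $m\ge2$. For $Z_*$, Proposition 3 gives equality in Theorem 2(ii), and the stated $\theta$ attains the minimum in (1). ∎

### A.8 Proof of Theorem 4

By Theorem 2(i) and (1), we must minimize $\sigma V_m$. By Proposition 2, every noise with $t>1$ has larger $\sigma$ and larger $\sigma V$ than $Z_1$, for which $\sigma V<0.252$. We may therefore assume $t\le1$.

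Proposition 2(i) then gives
$$\sigma V_m\ge a_0(1-g_mt)\sqrt{(1+t^2)/12}.$$
Equality holds for uniform noise, and for $m\ge2$ only for uniform noise. The derivative of the right side has the sign of $t-g_m-2g_mt^2$. Since $0\le g_m<1/3$, the unique minimizer on $[0,1]$ is $t_m$. ∎
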